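# Composition as a Reward Bonus: A Short Proof of the Regret Bound for Maximum Entropy Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the optimal soft Q-functions of two tasks gives a policy for the averaged task. Haarnoja et al. (2018) bounded the regret of this policy in terms of the Rényi divergence between the two original policies. Their proof first bounds the unknown optimal Q-function from both sides, and then carries these bounds through soft policy evaluation. We give a direct proof that needs neither stage. The composed policy is exactly optimal for the averaged reward plus a nonnegative bonus, so its regret is at most the bonus it collects. This proves the full theorem in a few lines, together with a stronger bound. A four-state example shows that the stronger bound has the best possible constant, and that the original bound can exceed it by a factor of the effective horizon.

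## I. INTRODUCTION

An agent that has learned several skills would ideally combine them without gathering new experience. Maximum entropy reinforcement learning offers a simple way to do so: average the soft Q-functions and sample actions from the resulting Boltzmann distribution. Haarnoja et al. [1] used this rule on a physical robot and supported it with a regret bound. Their analysis begins by estimating how far the averaged Q-function lies from the optimal one. Can the regret be bounded without this estimate?

It can, once we ask which task the composed policy does solve. First, averaging two soft Bellman equations gives another soft Bellman equation, whose reward contains a nonnegative bonus for entering states where the two skills disagree. Second, a policy that is optimal with a nonnegative bonus is, without it, suboptimal by no more than its own expected bonus.

Our main contribution is a proof of Theorem 1 of [1] from these two observations. It covers stochastic dynamics and continuous states and actions, holds at every state-action pair, and uses no result of [1]. Its only background is the standard optimality criterion for soft Q-functions, which we also prove. The argument gives a sharper bound as well, which measures divergence only along trajectories of the composed policy.

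## II. RELATED WORK

The simplest earlier proof that we know of is the original one [1]. It bounds the optimal Q-function from below by induction along soft value iteration, and from above by an analogous induction. A corollary transfers these bounds to state values, and a third induction, along soft policy evaluation, gives the theorem. Van Niekerk et al. [2] restate the result without proof. Adamczyk et al. [3, Lemmas 5.3 and 5.4] extend it to nonlinear combinations of rewards in the same two-stage form: a two-sided value bound, followed by a regret bound built on it.

Closest to our argument is work on exact corrections. Hunt et al. [4] express the gap between the averaged and optimal Q-functions as a nonlinear fixed point. Adamczyk et al. [5] identify this gap with the optimal value of an auxiliary task, whose expected reward is the negative of our bonus. Cao et al. [6] show that any positive policy and any value function are soft optimal for a suitable reward, and [7] uses this fact to bound optimal values by the extremes of a Bellman residual. Our Lemma 1 is an instance of that fact, and the normalizer calculation in its proof already appears in [1].

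Charging the regret of an optimistic policy to the bonuses on its own trajectories is also a familiar idea, from the analysis of exploration (see, e.g., [8]). We therefore claim neither ingredient as new. Our contribution is to show that together they replace the entire inductive argument and improve its conclusion.

## III. PRELIMINARIES

### A. Notation

The tasks share a state space $\mathcal S$, an action space $\mathcal A$, a transition kernel $p$, and a discount $\gamma\in[0,1)$. Rewards are bounded and measurable. The action space has finite positive volume, as is needed for soft values to be finite. Finite action sets with counting measure are included.

A policy is a conditional density $\pi(a|s)$. We write $\mathbb E^\pi$ for expectation over trajectories that start at $(s_0,a_0)=(s,a)$ and then follow $\pi$, and we set
$$Pf(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}[f(s')].$$
Relations between functions hold pointwise. As in the theorem of [1], the temperature is $1$. Section IV-C removes this restriction.

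### B. Soft Optimality

The soft value of $\pi$ for a reward $r$, and the optimal soft value, are
$$Q_r^\pi=r+\mathbb E^\pi\sum_{t\ge1}\gamma^t\big[r(s_t,a_t)+\mathcal H(\pi(\cdot|s_t))\big],\qquad Q_r^*=\sup_\pi Q_r^\pi. \tag{1}$$
The entropy $\mathcal H$ is at most $\log\operatorname{vol}(\mathcal A)$, so $Q^\pi_r$ is well defined in $[-\infty,\infty)$.

We use the following standard fact [9], which is also background in [1]. Appendix D proves it.

**Soft Bellman criterion.** *The equations*
$$Q=r+\gamma PV,\qquad V(s)=\log\int_{\mathcal A}e^{Q(s,a)}\,da \tag{2}$$
*have a unique bounded solution. It satisfies $Q=Q_r^*=Q_r^\pi$, where $\pi=e^{Q-V}$.*

## IV. REGRET OF COMPOSED MAXIMUM ENTROPY POLICIES

### A. Combining Two Objectives

For $i=1,2$, let $(Q_i^*,V_i^*)$ solve (2) for the reward $r_i$, and let $\pi_i^*=e^{Q_i^*-V_i^*}$. The combined task has reward $r_{\mathcal C}=\frac12(r_1+r_2)$, and we write $Q^\pi_{\mathcal C}$ and $Q^*_{\mathcal C}$ for its values. The composed policy $\pi_\Sigma$ is given by
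$$Q_\Sigma=\tfrac12(Q_1^*+Q_2^*),\qquad V_\Sigma=\log\int_{\mathcal A}e^{Q_\Sigma}\,da,\qquad \pi_\Sigma=e^{Q_\Sigma-V_\Sigma}.$$
We measure disagreement by half the Rényi divergence of order $1/2$:
$$\delta(s)=\tfrac12\mathcal D_{1/2}\big(\pi_1^*(\cdot|s)\,\|\,\pi_2^*(\cdot|s)\big)=-\log\int_{\mathcal A}\sqrt{\pi_1^*(a|s)\,\pi_2^*(a|s)}\,da.$$
Since $\sqrt{xy}\le(x+y)/2$, we have $\delta\ge0$.

The bound of [1] is stated through the fixed points $C^*$ and $D^*$ of
$$C(s,a)\leftarrow\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\Big[\kappa\,\delta(s')+\sup_{a'}C(s',a')\Big], \tag{3}$$
$$D(s,a)\leftarrow\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\,\mathbb E_{a'\sim\pi_\Sigma(\cdot|s')}\big[C^*(s',a')+D(s',a')\big]. \tag{4}$$
As in [1], these are the bounded fixed points obtained by iterating from zero, and the expectations defining them are taken to exist. The statement printed in [1] has $\kappa=2$, while its appendix obtains the stronger version with $\kappa=1$. We allow any $\kappa\ge1$, which covers both.

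### B. Bounding the Regret by a Bonus

We first identify the task that $\pi_\Sigma$ solves.

**Lemma 1.** *The bonus $b=\gamma P\delta$ is bounded and nonnegative. The policy $\pi_\Sigma$ is optimal for the reward $r_{\mathcal C}+b$, with soft value $Q_\Sigma$.*

The proof is in Appendix A.

Thus the composed policy acts as though the cost of every disagreement will be refunded. Its regret is at most the refund it expects.

**Theorem 1.** *Let $R=\mathbb E^{\pi_\Sigma}\sum_{t\ge2}\gamma^t\delta(s_t)$. At every state-action pair,*
$$Q_{\mathcal C}^{\pi_\Sigma}\;\ge\;Q_{\mathcal C}^*-R\;\ge\;Q_{\mathcal C}^*-D^*. \tag{5}$$

The proof is in Appendix B.

The outer inequality is Theorem 1 of [1]. The only property of $C^*$ that the comparison uses is $C^*\ge b$, so the maximization over future actions in (3) plays no role. The two-sided bound in Lemma 1 of [1] is not needed either, but we can recover it afterwards.

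**Corollary 1.** *We have*
$$Q_\Sigma\ge Q^*_{\mathcal C}\ge Q^{\pi_\Sigma}_{\mathcal C}=Q_\Sigma-b-R\ge Q_\Sigma-C^*. \tag{6}$$

The proof is in Appendix C.

### C. More Tasks and Other Temperatures

Consider $K$ tasks, positive weights $w_i$ summing to one, and a temperature $\alpha>0$. Put $r_{\mathcal C}=\sum_iw_ir_i$ and $Q_\Sigma=\sum_iw_iQ_i^*$. The entropy in (1) is now multiplied by $\alpha$, and the criterion uses $V=\alpha\log\int e^{Q/\alpha}da$ and $\pi=e^{(Q-V)/\alpha}$. Define
$$\delta=-\alpha\log\int_{\mathcal A}\prod_i(\pi_i^*)^{w_i}\,da=\sum_iw_iV_i^*-V_\Sigma .$$
The weighted arithmetic-geometric mean inequality gives $\delta\ge0$. With this $\delta$, all three results hold with the same proofs.

## V. A WORKED EXAMPLE

How much is lost in each inequality of (5)? We compute this for a fork between agreement and disagreement, similar to examples in [4] and [10, Example 1].

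### A. Setup

Take $0<\gamma<1$, states $u,x,y,z$, and actions $0,1$. Both actions lead from $u$ to $x$. From $x$, action $0$ leads to $z$ and action $1$ leads to $y$. The states $y$ and $z$ are absorbing.

For $\varepsilon,\eta\in(0,\frac12)$, define two policies $\mu_1,\mu_2$ as follows. Both are uniform at $u$ and $z$, and both equal $(\varepsilon,1-\varepsilon)$ at $x$. At $y$, they equal $(\eta,1-\eta)$ and $(1-\eta,\eta)$, respectively.

Set $r_i=\log\mu_i$. Then $Q_i^*=r_i$ and $V_i^*=0$ solve (2), so $\pi_i^*=\mu_i$. The disagreement vanishes except at $y$, where it equals
$$L=-\log\big(2\sqrt{\eta(1-\eta)}\big).$$

### B. Comparing the Bounds

Start from $u$ with either action. The composed policy enters $y$ at time $2$ with probability $1-\varepsilon$, and otherwise enters $z$. Since $b(u,\cdot)=0$, (6) gives
$$R=\frac{(1-\varepsilon)\gamma^2L}{1-\gamma},\qquad Q_{\mathcal C}^{\pi_\Sigma}=-\log2-R.$$
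A policy that takes action $0$ at $x$ and is uniform at $z$ has value $-\log2+\gamma\log\varepsilon$. Hence
$$R-\gamma\log(1/\varepsilon)\;\le\;Q_{\mathcal C}^*-Q_{\mathcal C}^{\pi_\Sigma}\;\le\;R.$$
As $\eta\to0$, we have $L\to\infty$, and the ratio of the regret to $R$ tends to one. So $R$ cannot be replaced in Theorem 1 by $cR$ for any constant $c<1$.

For the original bound, (3) gives $C^*(x,1)=C^*(y,\cdot)=\kappa\gamma L/(1-\gamma)$ and $C^*(x,0)=C^*(z,\cdot)=0$. At $u$, therefore,
$$D^*=\frac{(1-\varepsilon)\kappa\gamma^2L}{(1-\gamma)^2}=\frac{\kappa}{1-\gamma}\,R.$$

## VI. DISCUSSION AND FUTURE WORK

The composition theorem follows from averaging two Bellman equations and discarding a nonnegative bonus. This replaces the three inductions and the intermediate corollary of the original proof. It also explains the extra horizon factor in the example: $C^*$ sums the disagreement over time and $D^*$ sums it again, although one summation suffices.

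Like [1], we assume that the constituent Q-functions are exactly optimal. For learned Q-functions, their Bellman errors enter the bonus, which may then change sign. Since $R$ depends only on rollouts of the composed policy, it would be useful to know how well it predicts regret in that setting.

## APPENDIX

### A. Proof of Lemma 1

Integrate $e^{Q_\Sigma}=e^{(V_1^*+V_2^*)/2}\sqrt{\pi_1^*\pi_2^*}$ over actions and take logarithms to get
$$\tfrac12(V_1^*+V_2^*)=V_\Sigma+\delta.$$
In particular, the nonnegative functions $\delta$ and $b$ are bounded. Averaging the two equations $Q_i^*=r_i+\gamma PV_i^*$ now gives
$$Q_\Sigma=(r_{\mathcal C}+b)+\gamma PV_\Sigma .$$
This is (2) for the reward $r_{\mathcal C}+b$, so the soft Bellman criterion applies. ∎

### B. Proof of Theorem 1

Let $B^\pi=\mathbb E^\pi\sum_{t\ge1}\gamma^tb(s_t,a_t)\ge0$. Since $b=\gamma P\delta$, we have $B^{\pi_\Sigma}=R$.

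By (1), the value of $\pi$ for the reward $r_{\mathcal C}+b$ is $b+Q^\pi_{\mathcal C}+B^\pi$. By Lemma 1, $\pi_\Sigma$ maximizes this value. Hence, for every $\pi$,
$$Q^\pi_{\mathcal C}\;\le\;Q^\pi_{\mathcal C}+B^\pi\;\le\;Q^{\pi_\Sigma}_{\mathcal C}+R.$$
Taking the supremum over $\pi$ proves the first inequality in (5).

The update (3) preserves nonnegativity, so $C^*\ge0$, and its fixed-point equation then gives $C^*\ge\gamma P\delta=b$. Writing out the fixed point of (4),
$$D^*=\mathbb E^{\pi_\Sigma}\sum_{t\ge1}\gamma^tC^*(s_t,a_t)\;\ge\;B^{\pi_\Sigma}=R.\qquad ∎$$

### C. Proof of Corollary 1

Lemma 1 gives $Q_\Sigma=Q^*_{r_{\mathcal C}+b}\ge Q^*_{\mathcal C}$ and $Q_\Sigma=b+Q^{\pi_\Sigma}_{\mathcal C}+R$. The inequality $Q^*_{\mathcal C}\ge Q^{\pi_\Sigma}_{\mathcal C}$ holds by definition. Finally, a supremum dominates an average, so (3) gives
$$C^*\ge b+\gamma\,\mathbb E^{\pi_\Sigma}C^*(s_1,a_1).$$
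Iterating this inequality and using the boundedness of $C^*$ yields $C^*\ge b+R$. ∎

### D. Proof of the Soft Bellman Criterion

The map $Q\mapsto\log\int e^Q\,da$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. Thus (2) is the fixed-point equation of a $\gamma$-contraction and has a unique bounded solution.

For any policy $\pi$,
$$\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a)+\mathcal H(\pi(\cdot|s))=V(s)-\mathrm{KL}\big(\pi(\cdot|s)\,\|\,e^{Q(s,\cdot)-V(s)}\big)\le V(s).$$
Combining this with $Q=r+\gamma PV$ gives
$$\mathbb E^\pi\big[Q(s_t,a_t)-\gamma Q(s_{t+1},a_{t+1})\big]\ge\mathbb E^\pi\big[r(s_t,a_t)+\gamma\mathcal H(\pi(\cdot|s_{t+1}))\big].$$
Multiply by $\gamma^t$ and sum over $t\ge0$. Since $Q$ is bounded, the left side telescopes to $Q(s,a)$, and the right side sums to $Q^\pi_r(s,a)$. Hence $Q\ge Q_r^\pi$ for every $\pi$, with equality when $\pi=e^{Q-V}$. ∎
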